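# Recovering weighted partial copulas from nearest neighbor ranks: $k$ neighbors are worth $k^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much information is carried by the *pseudo-observations* of the weighted partial copula test, that is, by the rank of each response among its $k$ nearest neighbors. Each of them estimates a conditional rank with an error of order $1/\sqrt k$. We show that this noise can be removed without access to the responses. For $k\le n^{1/(d+2)}$, the covariates and the pseudo-observations determine every conditional rank outside a thin boundary layer to within $1/k$, up to logarithmic factors. The same rate follows for the weighted partial copula, with an additional boundary term when $d\ge3$ and with no smoothness assumption on the copula. Finally, the rate $1/k$ is shown to be optimal up to logarithms, and the usual plug-in estimator is shown to miss it.

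## 1 Introduction

Let $X\in[0,1]^d$ be a covariate and let $Y_1,Y_2$ be real responses with conditional distribution functions $F_1,F_2$. The variables $U_j=F_j(Y_j|X)$ are the *conditional ranks*. Bianchi, Elgui and Portier (2020) test conditional independence through the *weighted partial copula*
$$W(\mathbf u,t)=E\big[(1_{\{U_1\le u_1,\,U_2\le u_2\}}-u_1u_2)\,w(t-X)\big].$$
Given a sample of size $n$, they replace the unobserved $U_{ij}=F_j(Y_{ij}|X_i)$ by the pseudo-observations
$$\hat U_{ij}=\frac1k\sum_{l\in N(i)}1_{\{Y_{lj}\le Y_{ij}\}},\tag{1}$$
where $N(i)$ indexes the $k$ covariates nearest to $X_i$, including $X_i$ itself. Their error bound, for the margins and for $W$ alike, is $\sqrt{\log(n)/k}+(k/n)^{1/d}$.

Their statistic sees the responses only through (1). Is the accuracy $1/\sqrt k$ all that (1) retains? For ranks computed inside disjoint groups of $k$ points the answer is yes, since a uniform variable given its rank has a Beta distribution with that spread.

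For nearest neighbors the answer is no: the accuracy retained is $1/k$. The gain comes from the overlap between neighborhoods. First, the ranks reveal the order of almost every pair of neighbors. Second, these comparisons can carry the level of a response from one neighborhood to the next, so that it is eventually ranked among about $k^2$ responses.

The main difficulty is that the neighbor relation is not symmetric. On an undirected graph, it is classical that an acyclic orientation is determined by its out-degrees. With nearest neighbors this fails, and one wrong comparison forces a cascade of others. We prove that the cascades are short and rare.

**Related literature.** Partial copulas were studied by Bergsma (2010) and Gijbels et al. (2015). Uniform bounds for nearest neighbor estimates (Jiang, 2019; Bianchi et al., 2020; Portier, 2021) all contain the term $1/\sqrt k$. Portier and Segers (2018) reach the rate $n^{-1/2}$ for a smooth copula that does not depend on a scalar covariate. They use the raw responses, and in their analysis the errors of the pseudo-observations average out. Here the individual errors are removed.

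The quantity (1) is also a Borda count on a geometric comparison graph. For graphs with locality, Chen (2023) obtains entrywise errors that decay like the inverse square root of the degree, in a model where each comparison is observed with noise. Our comparisons are noiseless but unobserved. We borrow the idea of averaging over oriented paths that seldom meet from Benjamini et al. (1998) and Abbe et al. (2017). We know of no earlier result on inverting (1).

**Outline.** Section 2 defines the corrected pseudo-observations and Section 3 states the main results. The proofs are in the appendices.

## 2 The corrected pseudo-observations

### 2.1 Set-up and definitions

The vectors $(X_i,Y_{i1},Y_{i2})$, $1\le i\le n$, are independent copies of $(X,Y_1,Y_2)$. Only
$$\mathcal D_n=(X_i,\hat U_{i1},\hat U_{i2})_{1\le i\le n}$$
is observed. Given $\beta\in(0,1]$ and $L\ge0$, let $\mathcal P$ be the set of laws satisfying the following conditions.

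- **(B)** $X$ has a density with $\beta\le f_X\le1/\beta$ on $[0,1]^d$.
- **(L)** Each $F_j(\cdot|x)$ is continuous and $\sup_y|F_j(y|x)-F_j(y|x')|\le L\|x-x'\|$.
- **(H)** $|f_X(x)-f_X(x')|\le L\|x-x'\|^{1/2}$.

Conditions (B) and (L) are those of Bianchi et al. (2020). The extra condition (H) makes most neighbor relations reciprocal.

The two margins are corrected separately, so we drop the index $j$ in this section. Put
$$\lambda=(\log n)^2,\qquad h=(k/n)^{1/d},\qquad g=\lambda/k,\qquad \eta=(LC_0+1)h.$$
The constants $C_0,c_0,c_1,K$ depend on $(d,\beta,L)$, and $A_0$ depends on $d$. They are fixed in Appendix A. The *boundary layer* is the set of points within distance $Kkh$ of the boundary of $[0,1]^d$.

Sample points are identified with their indices. Distinct points $a,b$ are *adjacent* if $a\in N(b)$ or $b\in N(a)$. The pair is *mutual* if both relations hold and *one-way* if only one does.

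Divide $[0,1]^d$ into congruent cubic *cells* of side $h_0\in[c_0h,2c_0h]$, indexed by vectors $z\in\mathbb Z^d$. The *block* $B_z$ consists of the first $m=\lfloor\beta nh_0^d/2\rfloor$ sample points in the cell $z$. Thus $m$ is of order $k$.

### 2.2 Reconstructing the local order

Let $Y'\in\mathbb R^n$ have distinct entries, and let $r(a,z)$ be the number of $b\in B_z$ with $Y'_b<Y'_a$.

A *route* is a sequence of cells $z_0,\dots,z_T$ that moves by unit steps, monotonically along the first axis, then along the second, and so on. A *zigzag* for $Y'$ starts from a point $a_0$ in $z_0$. Its term $a_s$ is the point of $B_{z_s}$ whose $Y'$-rank in that block is, alternately,
$$\max\{r(a_{s-1},z_s),1\}\qquad\text{and}\qquad\min\{r(a_{s-1},z_s)+1,m\}.$$
Either rule may come first. A zigzag therefore steps just below its current level, then just above it.

A pair $(Y',U')$ with $U'\in[0,1]^n$ is *regular* if it has the following properties.

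- **(R1)** If $a,b$ are adjacent and $Y'_a<Y'_b$, then $U'_a<U'_b+\eta$.
- **(R2)** Every interval of length $g$ in $[0,1]$ contains a value $U'_b$ from every block.
- **(R3)** If $Y'$ decreases along a path $a_0,\dots,a_T$ of adjacent points and $T\ge\lambda$, then $U'_{a_0}-U'_{a_T}\ge c_1T/k$.
- **(R4)** Every zigzag with $T\le\lambda^{18}$ satisfies $|U'_{a_T}-U'_{a_0}|\le\lambda^2\sqrt T/k$.

The first stage of the procedure selects the lexicographically first permutation $Y'$ of $(1,\dots,n)$ that reproduces the observed values (1) and belongs to a regular pair.

### 2.3 Averaging along walks

Fix a point $i$ outside the boundary layer, in the cell $z_0$, and suppose that $\hat U_i\ge1/2$. Let $\ell=\lfloor k^{1/d}/\lambda^5\rfloor$. For $\theta\in\{1,\dots,\ell\}^d$ and $1\le s\le2\ell$, set
$$p_\theta=\frac{1+\theta_1/\ell}{3},\qquad z_s^\theta=z_0+\big(s,\lfloor s\theta_2/\ell\rfloor,\dots,\lfloor s\theta_d/\ell\rfloor\big),$$
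and draw independent Bernoulli variables $\xi_s^\theta$ with mean $p_\theta$.

The walk $\theta$ starts at $a_0^\theta=i$. At step $s$ it computes $r_s^\theta=r(a_{s-1}^\theta,z_s^\theta)$ and moves to the point $a_s^\theta$ of $Y'$-rank $\max\{r_s^\theta-\xi_s^\theta,1\}$ in $B_{z_s^\theta}$. The *corrected pseudo-observation* is
$$\tilde U_i=\frac1{\ell^{d+1}}\sum_\theta\sum_{s=\ell+1}^{2\ell}\left(\frac{r_s^\theta}{m}+(s-1)\frac{1+p_\theta}{m+1}\right).\tag{2}$$
The second term compensates for the mean descent of the walk. The walks descend at different speeds, which keeps them apart even when $d=1$.

If $\hat U_i<1/2$, compute (2) from $-Y'$ and subtract the result from 1. We keep $\tilde U_i=\hat U_i$ in the boundary layer, when $k<\lambda^{A_0}$, and whenever the construction is undefined. Finally, define
$$\tilde W_n(\mathbf u,t)=\frac1n\sum_{i=1}^n\big(1_{\{\tilde U_{i1}\le u_1,\,\tilde U_{i2}\le u_2\}}-u_1u_2\big)\,w(t-X_i).$$

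## 3 Main results

### 3.1 Recovery of the conditional ranks and of the weighted partial copula

**Theorem 1.** *There exist $A=A(d)$ and $n_0=n_0(d,\beta,L)$ such that the following holds for every law in $\mathcal P$, every $n\ge n_0$ and every $k\le n^{1/(d+2)}$. With probability at least $1-n^{-2}$,*
$$|\tilde U_{ij}-U_{ij}|\le\frac{(\log n)^A}{k}$$
*for $j=1,2$ and all $i$ outside the boundary layer.*

*Remark 1.* The layer has width at most $Kn^{-1/(d(d+2))}$. The choice $k=\lfloor n^{1/(d+2)}\rfloor$ gives the accuracy $n^{-1/(d+2)}$ up to logarithms. Uncorrected pseudo-observations need about $n^{2/(d+2)}$ neighbors to reach it.

As in Bianchi et al. (2020), we assume from now on that $w=\tilde w(\|\cdot\|)$ with $\tilde w$ of bounded variation.

**Theorem 2.** *In the setting of Theorem 1, there is a constant $C=C(d,\beta,L,w)$ such that*
$$E\sup_{\mathbf u,t}|\tilde W_n(\mathbf u,t)-W(\mathbf u,t)|\le C(\log n)^A\left(\frac1k+\sqrt k\Big(\frac kn\Big)^{1/d}\right).$$
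*The second term can be dropped if $d\le2$, or if $k\le n^{2/(3d+2)}$, or if the supremum is restricted to those $t$ for which $w(t-\cdot)$ vanishes on the boundary layer.*

*Remark 2.* These results measure the information in $\mathcal D_n$. A user who holds the raw responses can simply increase $k$. Our first stage is an exhaustive search and the exponent $A$ is large, so we make no claim of practical efficiency.

### 3.2 Optimality

Let $\hat G_j$ be the empirical distribution function of $(\hat U_{ij})_i$, with generalized inverse $\hat G_j^-$. The estimator $\hat W_n$ of Bianchi et al. (2020) is defined like $\tilde W_n$, with the events $\{\hat U_{ij}\le\hat G_j^-(u_j)\}$ in place of $\{\tilde U_{ij}\le u_j\}$.

**Theorem 3.** *Fix $t$ with $\int_{[0,1]^d}w(t-x)\,dx\ne0$. There exists $c>0$ with the following properties.*

*(i) For $n$ large and every $k\le n$, each possibly randomized estimator $\check W$ based on $\mathcal D_n$ satisfies*
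$$\sup_{\mathcal P}E\sup_{\mathbf u}|\check W(\mathbf u,t)-W(\mathbf u,t)|\ge\frac{c}{k(\log n)^5}.$$

*(ii) There is a law in $\mathcal P$ with bounded density such that, if $k\to\infty$ and $k\le n^{1/(d+2)}$, then $\sup_{\mathbf u}|\hat W_n(\mathbf u,t)-W(\mathbf u,t)|\ge c/\sqrt k$ with probability tending to 1.*

*Remark 3.* In each of the three cases of Theorem 2, the minimax rate for estimating $W$ from $\mathcal D_n$ is therefore $1/k$ up to logarithms. In the worst case, the plug-in estimator attains only its square root.

## Conclusion

Pseudo-observations built from $k$ neighbors locate the conditional ranks about as well as a direct ranking among $k^2$ neighbors. We have not determined whether condition (H), or the boundary term for $d\ge3$, can be removed.

## Appendix A. Proof of Theorem 1

**Notation.** We treat one margin and take $n$ large. The constants $c,C$ depend on $(d,\beta,L)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\lambda}$. This is preserved by intersecting polynomially many such events. We write $\tilde O(x)$ for a quantity bounded in absolute value by $\lambda^ax$, where $a$ depends on $d$ but not on $A_0$.

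The theorem is trivial for $k<\lambda^{A_0}$ once $A\ge2A_0$. We thus assume $k\ge\lambda^{A_0}$, with $A_0$ as large as needed. The condition $k\le n^{1/(d+2)}$ reads
$$h\le k^{-1-1/d}.\tag{3}$$
The *depth* $\delta_a$ of a point is its distance to the boundary divided by $h$. Its *level* is $U_a$.

**Auxiliary results.** Besides the Bernstein and Azuma–Hoeffding inequalities, we use two results.

- (Freedman, 1975.) Let $S$ be a martingale with $S_0=0$, increments bounded by $\alpha$ and predictable quadratic variation $\langle S\rangle$. Then
$$P(\exists s:|S_s|\ge x,\ \langle S\rangle_s\le\sigma^2)\le2e^{-x^2/(2\sigma^2+2\alpha x)}.$$
- (Joag-Dev and Proschan, 1983.) Two distinct coordinates $Z,Z'$ of a multinomial vector satisfy $P(Z\le x,Z'\le x')\le P(Z\le x)P(Z'\le x')$.

### Preliminary results

**Fact 1.** *For $C_0$ large and $c_0$ small, the following hold w.o.p.*

*(i) Each cell contains between $m$ and $Ck$ points. Adjacent points are within distance $C_0h$. Points in equal or touching cells are mutual.*

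*(ii) If $\delta_a\ge3C_0$, then $a$ belongs to at most $C\sqrt{k\lambda}$ one-way pairs. If moreover $b$ is adjacent to $a$, then every other point in the cell containing $(X_a+X_b)/2$ is mutual with both $a$ and $b$.*

*Proof.* Let $\tau_a$ be the radius of the neighborhood of $a$. Bernstein's inequality and (B) give the cell counts and $ch\le\tau_a\le C_0h$. This yields (i).

Let $\rho(x)$ be the radius of a ball of volume $k/(nf_X(x))$. By (H) and (3), $f_X$ and $\rho$ vary by a factor $1+O(k^{-1/2})$ over distances $O(h)$. Bernstein's inequality then gives $\tau_b=\rho(X_a)(1+O(\sqrt{\lambda/k}))$ whenever $\delta_a\ge3C_0$ and $\|X_b-X_a\|\le C_0h$.

The one-way partners of $a$ therefore lie in a shell of relative width $O(\sqrt{\lambda/k})$, which w.o.p. contains $O(\sqrt{k\lambda})$ points. A point in the midpoint cell is within $(1/2+o(1))\rho(X_a)+\sqrt d\,h_0<\frac34\rho(X_a)$ of both $X_a$ and $X_b$. ∎

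We now condition on covariates satisfying Fact 1. The $U_a$ are independent and uniform. Almost surely, the $Y_a$ are distinct and equal to $F^-(U_a|X_a)$.

**Fact 2.** *Let $(Y',U')$ satisfy (R1) and (R2). Let $b\in B_z$ and let $a$ lie in a cell touching $z$. If at most $q$ points of $B_z$ lie strictly between $a$ and $b$ in the order of $Y'$, then $|U'_a-U'_b|\le(q+2)g$.*

*Proof.* Otherwise, shorten the interval between $U'_a$ and $U'_b$ by $\eta$ at both ends. By (R2) it still contains $q+1$ values from $B_z$. By (R1), these points lie between $a$ and $b$. ∎

**Fact 3.** *For $c_1$ small, the true pair $(Y,U)$ is regular w.o.p.*

*Proof.* Property (R1) follows from (L), and (R2) from $(1-g/2)^m\le e^{-c\lambda}$.

For (R3), there are at most $n(Ck)^T$ paths of length $T$. If one violates (R3), then $U_{a_s}-s\eta$ decreases along it, by at most $2c_1T/k$ in total. This has probability at most $(2c_1T/k)^T/T!\le(2ec_1/k)^T$. Take $c_1$ small and sum over $T\ge\lambda$.

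For (R4), fix the route, the starting point and the first rule, and put $v_s=U_{a_s}$. Let $G_s$ be the distance on $\mathbb R/\mathbb Z$ from $v_{s-1}$ to the next level of $B_{z_s}$, downward or upward according to the rule. The cells are distinct, so the $G_s$ are i.i.d. On (R2) we have $G_s\le2g$, and Fact 2 gives $|v_s-v_{s-1}|\le2g$.

Call step $s$ exceptional if $B_{z_s}$ has a level within $\eta$ of $v_{s-1}$. This has conditional probability at most $2m\eta$, and $2Tm\eta\le1$ by (3). Hence w.o.p. at most $\min(T,\lambda)\le\sqrt{\lambda T}$ steps are exceptional. At any other step with $v_{s-1}\in[3g,1-3g]$, property (R1) gives $v_s-v_{s-1}=\mp G_s+O(\eta)$, with alternating signs.

Apply Hoeffding's inequality to the variables $\min(G_s,2g)$. W.o.p., the displacement over every time interval spent in $[3g,1-3g]$ is at most $Cg\sqrt{\lambda T}$. The zigzag cannot visit both $[0,3g]$ and $[1-3g,1]$, since $2gT<1/2$. If it visits one of them, apply this bound before the first visit and after the last. In every case $|v_T-v_0|\le C\lambda^{3/2}\sqrt T/k$. ∎

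A *window* is the set of points of depth at least $3C_0$ that lie in a given ball of radius $\lambda^{50}h$ and whose levels lie in a given interval of length $\lambda^{50}/k$.

**Fact 4.** *(i) A given window contains two distinct one-way pairs with probability $\tilde O(1/k)$. (ii) W.o.p., no window contains more than $2\lambda^2$ one-way pairs.*

*Proof.* The ball contains $\tilde O(k)$ points of the required depth, each in $\tilde O(\sqrt k)$ one-way pairs. They enter the window independently, with probability $\tilde O(1/k)$. The expected number of choices of two disjoint one-way pairs is $\tilde O((k^{3/2}k^{-2})^2)$. For two pairs sharing a point it is $\tilde O(k^2k^{-3})$. This proves (i).

A graph with more than $2\lambda^2$ edges contains a star or a matching with $\lceil\lambda\rceil$ edges. The expected number of these is at most $\tilde O(1)\,\tilde O(k^{-1/2})^{\lambda}\le e^{-\lambda}$. The same holds for windows of twice the size, and every window lies in one of polynomially many of those. ∎

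### The reconstructed order

Suppose that $(Y,U)$ is regular and satisfies Fact 4(ii). The first stage then succeeds, and yields a regular pair $(Y',U')$ with the same pseudo-observations.

An *inversion* $a\to b$ is an adjacent pair with $Y_a>Y_b$ and $Y'_a<Y'_b$. An endpoint *sees* the inversion if the other endpoint is in its neighborhood. A point is *faulty* if it sees an inversion.

Since (1) agrees for $Y$ and $Y'$, each point sees as many incoming as outgoing inversions. Match them arbitrarily at each point. This partitions the inversions into maximal matched paths, called *strands*. No strand repeats a point, because $Y$ decreases along it.

The first inversion of a strand is not seen by its tail. It is therefore one-way and seen by its head, so the strand continues. The last inversion is not seen by its head. Thus **every strand begins and ends with two distinct one-way pairs**. We say that a strand *passes through* its interior points. A point through which $q$ strands pass sees exactly $2q$ inversions.

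Set $M=\lambda^4$ and $\Lambda=2\lceil\lambda^{17}\rceil$.

**Lemma 4.** *There is a constant $\kappa>0$ such that every point $i$ of depth at least $2k/\kappa$ has the following properties.*

*(a) Every inversion $i\to b$ satisfies $U_i-U_b\le M/k$.*

*(b) There is no chain of inversions $i=i_0\to i_1\to\dots\to i_\Lambda$.*

*Proof.* Put $\pi_a=U_a-\kappa\delta_a/k$. It suffices to prove (a) and (b) when $\pi_i\le-1$. Such points have depth at least $k/\kappa$. Suppose that one of them fails, and choose it with $\pi_i$ minimal. Then every $a$ with $\pi_a<\pi_i$ satisfies (a) and (b). Call $a$ *safe* if $\pi_a<\pi_i-g$.

*Step 1: few strands pass through safe points.* Take $\kappa C_0\le\min(c_1,1/2)$. Along a chain of $T<\lambda$ inversions, $\pi$ increases by at most $T(\eta+\kappa C_0/k)\le g$. Over a longer chain it does not increase, by (R3). So every point reachable from a safe point $a$ satisfies (a) and (b). A strand passing through $a$ therefore ends fewer than $\Lambda$ steps later, and from $a$ onward its levels stay within $\Lambda M/k$ of $U_a$.

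Let $S$ be a set of safe points within distance $\lambda^{18}h$ of $X_i$, whose levels lie in an interval of length $\Lambda/k$. The strands passing through $S$ end with distinct one-way pairs, all in one window. By Fact 4(ii),
$$\text{at most }2\lambda^2\text{ strands pass through }S.\tag{4}$$

*Step 2: the point $i$ satisfies (a).* Suppose $i\to b$ and $U_i-U_b>M/k$. Let $S$ consist of the points in the block of the midpoint cell with levels in $[U_b+M/(4k),\,U_b+M/(2k)]$. They are safe, and $|S|\ge\lambda^3/5$ by (R2).

Each $a\in S$ is mutual with $i$ and $b$, and $Y_b<Y_a<Y_i$ by (R1). Since $Y'_i<Y'_b$, either $i\to a$ or $a\to b$. This inversion is seen by $a$, so its strand passes through $a$. A strand has at most one inversion leaving $i$ and at most one entering $b$. By (4), $|S|\le4\lambda^2$, a contradiction.

*Step 3: the point $i$ satisfies (b).* Suppose that a chain exists. Put $a=i_{\Lambda/2}$, $b=i_\Lambda$ and $\Delta=c_1\Lambda/(2k)$. Property (R3), applied to both regular pairs, gives
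$$U_i-U_a\ge\Delta,\qquad U_a-U_b\ge\Delta,\qquad U'_b-U'_a\ge\Delta.\tag{5}$$

Run a zigzag $a=a_0,\dots,a_T$ for $Y$ along the route to the cell of $b$. Then $T\le C\Lambda$, and its points are within $C\Lambda h$ of $X_i$, with $C$ independent of $\kappa$. By (R4),
$$|U_{a_s}-U_a|\le C\lambda^2\sqrt\Lambda/k=o(\Delta).\tag{6}$$
For $\kappa$ small, all the $a_s$ are therefore safe, and (4) applies to them. By (R3) and (6), one strand contains at most $C\lambda^2\sqrt\Lambda$ of them. So the number $q$ of faulty $a_s$ is at most $C\lambda^4\sqrt\Lambda$.

No point of $B_{z_s}$ lies between $a_{s-1}$ and $a_s$ in the order of $Y$. Any that does so in the order of $Y'$ forms an inversion with one of them, and each sees at most $4\lambda^2$ inversions. Fact 2 gives $|U'_{a_s}-U'_{a_{s-1}}|\le C\lambda^3/k$.

Delete the at most $2q$ steps with a faulty endpoint. The remaining pieces are zigzags for $Y'$ as well. By (R4) and the Cauchy–Schwarz inequality,
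$$k|U'_{a_T}-U'_a|\le\lambda^2\sqrt{(2q+1)T}+Cq\lambda^3\le C(\lambda^4\Lambda^{3/4}+\lambda^7\Lambda^{1/2})=o(\Lambda).$$
With (5) and (6), this yields $U_{a_T}-U_b\ge\Delta/2$ and $U'_b-U'_{a_T}\ge\Delta/2$. The two points share a cell, so $a_T\to b$ by (R1). As $\Delta/2>M/k$, the safe point $a_T$ violates (a), a contradiction. ∎

Lemma 4 has two consequences for a point $a$ of depth at least $3k/\kappa$.

- **(P1)** If $a$ and $b$ form an inversion, then $|U_a-U_b|\le M/k$.
- **(P2)** If $a$ is faulty, there are two distinct one-way pairs whose points are within $C_0\Lambda h$ of $X_a$ and have levels within $\Lambda M/k$ of $U_a$.

For (P2), take the two ends of a strand through $a$, which has fewer than $\Lambda$ inversions. We fix $K=3/\kappa+1$, so that (P1) and (P2) hold in all cells visited by the walks.

### End of the proof

By (R1) and Hoeffding's inequality, w.o.p.
$$\max_i|\hat U_i-U_i|\le C\sqrt{\lambda/k}.\tag{7}$$
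The properties used below are unchanged when all orders are reversed. It therefore suffices to fix $i$ and show that, w.o.p., (2) equals $U_i+\tilde O(1/k)$ whenever $U_i\ge1/3$. The superscript $\theta$ is omitted when only one walk is involved.

*Step 1: one step of a walk.* Put $v_s=U_{a_s}$. At most one point of $B_{z_s}$ lies between $a_{s-1}$ and $a_s$ in the order of $Y'$. By (R1), (R2) and (P1), it follows that $|v_s-v_{s-1}|\le3M/k$. Since $\ell M/k\le1/\lambda$, we have $v_s\ge1/4$ and $r_s\ge2$ throughout.

Let $\mathbb F_s$ be the empirical distribution function of the levels of $B_{z_s}$, extended from $[0,1)$ by $\mathbb F_s(v+1)=\mathbb F_s(v)+1$. By (R1) and (P1),
$$\mathbb F_s(v_{s-1}-2M/k)\le r_s/m\le\mathbb F_s(v_{s-1}+2M/k).\tag{8}$$

Extend the set of these levels periodically. Let $\phi_s(v)$ be the maximum of $v-4g$ and the $(1+\xi_s)$-th largest element of this set in $(-\infty,v]$. The map $\phi_s$ is nondecreasing, and the truncation is inactive on (R2).

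If neither $a_{s-1}$ nor $a_s$ is faulty, then $a_s$ is the $(1+\xi_s)$-th point of its block below $a_{s-1}$ in the true order. In that case (R1) gives
$$\phi_s(v_{s-1}-\eta)-\eta\le v_s\le\phi_s(v_{s-1}+\eta)+\eta.\tag{9}$$

*Step 2: an adapted upper bound.* The walks depend on the whole sample through $Y'$, so we compare them with adapted processes. Let $\mathcal F_s$ be generated by all the Bernoulli variables up to time $s$, and by the levels in all cells whose first coordinate is at most that of $z_s$.

Put $R=\lceil\lambda^{18}\rceil$ and $J=\lambda^{23}/k$, and define
$$V_0=U_i,\qquad V_s=\phi_s(V_{s-1}+\eta)+\eta+J\chi_{s-R}.$$
Here $\chi_s=0$ for $s\le0$. For $s\ge1$, $\chi_s$ indicates the existence of two distinct one-way pairs whose points lie within $R$ cells of $z_s$ in each coordinate and have levels within $J$ of $V_{s-1}$. The variable $\chi_s$ is $\mathcal F_{s+R}$-measurable, so $V$ is adapted.

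We claim that
$$v_s\le V_s+J\qquad\text{for all }s\le2\ell.\tag{10}$$
Suppose $v_{s-1}\le V_{s-1}$ and $v_s>V_s$. By (9) and monotonicity, step $s$ has a faulty endpoint. The difference $v-V$ increases by at most $4M/k$ per step, so $|V_{s-1}-v_{s-1}|\le4M/k$. Hence $\chi_s=1$ by (P2). The difference stays below $4(R+1)M/k\le J$ until time $s+R$, when the added term $J$ makes it nonpositive. This proves (10).

*Step 3: the added terms are rare.* Each step of $V$ has size at most $2J$. For $s>R$, it follows that $\chi_s\le\chi'_s$, where $\chi'_s$ is defined like $\chi_s$ with levels within $(2R+1)J$ of $V_{s-R-1}$. The levels in the cells concerned are independent of $\mathcal F_{s-R-1}$. Fact 4(i) gives
$$P(\chi'_s=1\mid\mathcal F_{s-R-1})=\tilde O(1/k).$$
On each residue class modulo $2R+1$, the sum of the $\chi'_s$ is thus stochastically dominated by a binomial variable with mean $\tilde O(\ell/k)=\tilde O(1)$. So $\sum_{s\le2\ell}\chi_s=\tilde O(1)$ w.o.p.

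Also $\ell\eta\le C/k$ by (3). Setting $G_s=V_{s-1}+\eta-\phi_s(V_{s-1}+\eta)$, we obtain w.o.p.
$$V_s=U_i-\sum_{s'\le s}G_{s'}+\tilde O(1/k).\tag{11}$$
Given $\mathcal F_{s-1}$, the variable $G_s$ is distributed as the $(1+\xi_s)$-th order statistic of $m$ uniform variables, truncated at $4g$. Its conditional mean is a constant
$$\mu_\theta=\frac{1+p_\theta}{m+1}+O(e^{-c\lambda}).$$

*Step 4: the processes seldom meet.* Say that $\theta$ and $\theta'$ *meet* at time $s$ if $|V_s^\theta-V_s^{\theta'}|\le4g$. Suppose $\nu=|p_\theta-p_{\theta'}|>0$, and put
$$Z_s=k\sum_{s'\le s}(G_{s'}^\theta-G_{s'}^{\theta'}).$$
The increments of $Z$ are bounded by $4\lambda$. Their conditional mean is a constant $\bar\mu$ with $c\nu\le|\bar\mu|\le C\nu$. Their conditional second moment is at least $c$. Indeed, given everything but $\xi_s^\theta$, the variance of $G_s^\theta$ is $p_\theta(1-p_\theta)$ times the square of a truncated uniform spacing, and this has mean of order $k^{-2}$.

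By (11), a meeting forces $|Z_s|\le\Gamma$ for a deterministic $\Gamma=\tilde O(1)$, which we take larger than $4\lambda$. Azuma's inequality gives $|Z_s-s\bar\mu|\le\lambda^{3/2}\sqrt s$ for all $s$, w.o.p. So there is no meeting after $T=\min(2\ell,\lceil C\Gamma\lambda^3/\nu^2\rceil)$, and $|Z_T|=\tilde O(1/\nu)$.

To count the earlier meetings we use a discrete form of Tanaka's formula. The convex function $f(x)=\sqrt{\Gamma^2+x^2}$ satisfies $|f'|\le1$, and $f''\ge c/\Gamma$ on $[-2\Gamma,2\Gamma]$. Therefore
$$f(Z_{s+1})-f(Z_s)\ge f'(Z_s)(Z_{s+1}-Z_s)+\frac c\Gamma1_{\{|Z_s|\le\Gamma\}}(Z_{s+1}-Z_s)^2.$$
Sum over $s<T$ and apply Azuma's inequality to the right-hand side. W.o.p.,
$$\frac c\Gamma\,\#\{s<T:|Z_s|\le\Gamma\}\le|Z_T|+T|\bar\mu|+\tilde O(\sqrt T)=\tilde O(1/\nu).$$
Thus $\theta$ and $\theta'$ meet $\tilde O(\ell/(1+|\theta_1-\theta'_1|))$ times, a bound that is trivial when $\theta_1=\theta_1'$. Averaged over all pairs $(\theta,\theta')$, the number of meetings is $\tilde O(1)$.

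*Step 5: averaging the levels.* Consider the martingale
$$S_s=\ell^{-d}\sum_\theta\sum_{s'\le s}(G_{s'}^\theta-\mu_\theta),$$
whose increments are bounded by $4g$. Given $\mathcal F_{s-1}$, the covariance of $G_s^\theta$ and $G_s^{\theta'}$ is at most $16g^2$. It is zero if they use different cells.

Suppose they use the same cell but do not meet at time $s-1$. On (11) we have $|V_{s-1}^\theta-V_{s-1}^{\theta'}|<1/2$, so they inspect disjoint arcs of $\mathbb R/\mathbb Z$. The multinomial inequality and the independence of the Bernoulli variables give, conditionally on $\mathcal F_{s-1}$,
$$P(G_s^\theta>x,\ G_s^{\theta'}>x')\le P(G_s^\theta>x)\,P(G_s^{\theta'}>x').$$
The covariance is then nonpositive. By Step 4, $\langle S\rangle_{2\ell}=\tilde O(k^{-2})$ w.o.p. Freedman's inequality yields, w.o.p.,
$$\max_{s\le2\ell}|S_s|=\tilde O(1/k).\tag{12}$$

*Step 6: averaging the ranks.* By (8) and (10), $r_s^\theta/m\le\mathbb F_s^\theta(x_s^\theta)$, where $x_s^\theta=V_{s-1}^\theta+2J$ is $\mathcal F_{s-1}$-measurable. For $s>\ell$, the cell $z_s^\theta$ determines $(\theta_2,\dots,\theta_d)$. Group the terms of
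$$\ell^{-d-1}\sum_\theta\sum_{s=\ell+1}^{2\ell}\big(\mathbb F_s^\theta(x_s^\theta)-x_s^\theta\big)$$
by sample point. This gives a sum of $m\ell^d$ martingale differences, each bounded by $1/(m\ell^d)$. W.o.p., it is at most $\sqrt{\lambda/(m\ell^d)}=\tilde O(1/k)$ in absolute value.

Combining this with (11) and (12), the right-hand side of (2) is at most
$$\ell^{-d-1}\sum_\theta\sum_{s=\ell+1}^{2\ell}\big(V_{s-1}^\theta+(s-1)\mu_\theta\big)+\tilde O(1/k)=U_i+\tilde O(1/k).$$
For the lower bound, use $V_s=\phi_s(V_{s-1}-\eta)-\eta-J\chi_{s-R}$ and the left-hand inequalities in (8) and (9). Steps 2–6 apply with the corresponding changes of sign. A union bound over $i$ and the two margins completes the proof. ∎

## Appendix B. Proof of Theorem 2

We may again assume $k\ge\lambda^{A_0}$. Define $W_n^\circ$ like $\tilde W_n$, using the true $U_{ij}$. The translates of $w$ form a bounded class with polynomial covering numbers (Nolan and Pollard, 1987, Lemma 22). Hence so do the summands of $W_n^\circ$, and $E\sup|W_n^\circ-W|\le Cn^{-1/2}$.

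Let $\epsilon_i=(\log n)^A/k$ outside the boundary layer and $\epsilon_i=C\sqrt{\lambda/k}$ inside it. By Theorem 1 and (7), with probability $1-O(n^{-2})$,
$$|\tilde W_n(\mathbf u,t)-W_n^\circ(\mathbf u,t)|\le\frac1n\sum_{j=1}^2\sum_{i=1}^n|w(t-X_i)|\,1_{\{|U_{ij}-u_j|\le\epsilon_i\}}.$$
Condition on the covariates and apply the Dvoretzky–Kiefer–Wolfowitz inequality inside and outside the layer. The layer has probability $O(kh)$, so the expected supremum of the right-hand side is at most
$$C\big((\log n)^A/k+kh\sqrt{\lambda/k}+n^{-1/2}\big).$$
Since $n^{-1/2}\le1/k$, the bound follows.

The middle term is absent if $w(t-\cdot)$ vanishes on the layer. Finally, $\sqrt k\,h\le1/k$ is equivalent to $k\le n^{2/(3d+2)}$, and follows from (3) when $d\le2$. ∎

## Appendix C. Proof of Theorem 3

**Auxiliary results.** By Stone's lemma (Györfi et al., 2002, Chapter 6), almost surely each point belongs to at most $\gamma_dk$ neighborhoods, where $\gamma_d$ depends only on $d$. The adjacency graph thus has maximal degree at most $k'=(1+\gamma_d)k$. In both parts, $X$ is uniform and independent of $(Y_1,Y_2)$, so the laws belong to $\mathcal P$.

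**Proof of (i).** Put $\epsilon=1/(e^3k')$, $N=\lceil(\log n)^2\rceil$, $D=(\log n)^5$ and
$$\psi(s)=(4s(1-s))^N\sin\big(D(s-\tfrac12)\big)\,1_{[0,1]}(s).$$
Let $\sigma=1$ on $[0,1/2]$ and $\sigma=-1$ on $(1/2,1]$. Under $P_\pm$, the responses have density $1\pm\psi(y_1/\epsilon)\sigma(y_2)$ on $[0,1]^2$. Both margins are uniform.

Two integrations by parts give $\int_0^{1/2}\psi=-1/D+O(N^2/D^2)$. So the two values of $W((\epsilon/2,1/2),t)$ differ by at least $c/(kD)$. By Le Cam's two-point argument, it remains to show that the total variation distance between the two laws of $\mathcal D_n$ tends to 0.

Let $S=\{i:Y_{i1}\le\epsilon\}$. Reveal the covariates, all the $Y_{i2}$, the set $S$, and the $Y_{i1}$ for $i\notin S$. These variables have the same law under $P_+$ and $P_-$. Given them, the $Y_{i1}/\epsilon$ with $i\in S$ are independent, with densities $1\pm\sigma(Y_{i2})\psi$. The data $\mathcal D_n$ are then determined by the ordering of these values within each connected component of $S$ in the adjacency graph.

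There are at most $n(ek')^r$ connected sets of $r$ points, and each lies in $S$ with probability $\epsilon^r$. With probability at least $1-1/n$, every component therefore has size $r\le\log n$.

An ordering of such a component has probability
$$\int_{0<s_1<\dots<s_r<1}\prod_{l=1}^r\big(1\pm\sigma_l\psi(s_l)\big)\,ds$$
for certain signs $\sigma_l$. Expand the product. Only terms with an odd number $q$ of factors $\psi$ differ between $P_+$ and $P_-$. After the other variables are integrated out, such a term is, up to sign,
$$\int_{0<x_1<\dots<x_q<1}\ \prod_{l=1}^q\psi(x_l)\prod_{l=0}^q\frac{(x_{l+1}-x_l)^{r_l}}{r_l!}\,dx,$$
where $x_0=0$, $x_{q+1}=1$ and $\sum_lr_l=r-q$.

Fix the differences $x_l-x_1$ for $2\le l\le q$, and integrate over $x_1$. The product of sines is a combination of exponentials $e^{\mathrm ipDx_1}$ with $p$ odd, whose coefficients have total modulus at most 1.

The rest of the integrand is a polynomial in $x_1$ that vanishes to order $N$ at both ends of the range. It is a product of at most $2rN$ factors, each bounded by 1 and with all derivatives bounded by 8. Its $N$-th derivative is thus bounded by $(16rN)^N$. After $N$ integrations by parts, the term is at most $(16rN/D)^N\le e^{-N}$ in absolute value.

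Summing over terms, orderings and components bounds the total variation distance by
$$\frac1n+n\max_{r\le\log n}r!\,2^{r+1}e^{-N},$$
which tends to 0. ∎

**Proof of (ii).** Let $(Y_1,Y_2)$ be uniform on $[0,1/2]^2\cup[1/2,1]^2$ and take $\mathbf u=(1/2,1/2)$. Then $P(U_1\le u_1,U_2\le u_2)=1/2$.

Condition on the covariates. Each observation influences at most $\gamma_dk$ of the pairs $(\hat U_{i1},\hat U_{i2})$. By the Hoeffding decomposition and the Cauchy–Schwarz inequality, an average of $n$ uniformly bounded functions, one of each pair, has variance $O(k/n)=O(k^{-2})$.

Each $k\hat U_{ij}$ is uniform on $\{1,\dots,k\}$. It follows that $\hat G_j^-(1/2)=1/2+O_P(1/k)$, and then that
$$\hat W_n(\mathbf u,t)-W(\mathbf u,t)=\big(\alpha_k-\tfrac12\big)\int_{[0,1]^d}w(t-x)\,dx+O_P(1/k),$$
where $\alpha_k=P(\hat U_{11}\le1/2,\ \hat U_{12}\le1/2)$.

By exchangeability, $\alpha_k$ is the expected proportion of $k$ independent observations whose two ranks are both at most $q=\lfloor k/2\rfloor$. This proportion never exceeds $1/2$. Given that $Z\ge q$ observations fall in the lower square, its mean is $q^2/(kZ)$. For large $k$, the event $Z\ge k/2+\sqrt k$ has probability bounded away from 0. Hence $\alpha_k\le1/2-c/\sqrt k$, and the result follows. ∎
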